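\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ttot}{T_{\mathrm{tot}}}
\newcommand{\Nexp}{N_{\mathrm{exp}}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Near-Optimal Learning of Local Lindbladians}
\author{Claude}
\date{Autonomous unpublished manuscript}

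\begin{document}
\maketitle

\begin{abstract}
Arad, Chen, Guo, Rebentrost, and Yu proved that a local Lindbladian with low-intersection dissipators and local strength $\Lambda$ can be learned to accuracy $\eps$ from $\widetilde O(\Lambda^2\eps^{-2}\log n)$ random product-state experiments of total duration $\widetilde O(\Lambda\eps^{-2}\log n)$. They also showed that both costs are optimal up to logarithmic factors. We give a short, elementary proof of these results at full strength.

For the upper bound, we expand one product of single-qubit functions of the measurement record. This writes every coefficient as a sum of observable slopes, few of which are nonzero, and one binomial identity estimates the slopes. The proof needs no Pauli transfer matrix, no Fourier or Fierz transform, no recursive de-aliasing, and no Chebyshev or robust interpolation. It also lowers the dependence on the dissipative degree $d$ from $d^{2k-2}$ to $d^2$, where $k$ is the locality, with no degree bound on the Hamiltonian. All the lower bounds follow from one classical simulation by exponential timers. The only outside results used are the inequalities of Hoeffding and Pinsker.
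\end{abstract}

\section{Introduction}

To calibrate a quantum device, one has to infer its equation of motion from measurements. When the noise is Markovian, that equation is $\dot\rho=\cL(\rho)$ for a Lindbladian~\cite{GKS76,Lin76}
\begin{equation}\label{eq:L}
\cL(\rho)=-\iu\sum_{a\neq0}h_a[P_a,\rho]+\sum_{b,c\neq0}\gamma_{bc}\Big(P_b\rho P_c-\frac12\{P_cP_b,\rho\}\Big),
\end{equation}
where the $P_a$ are the $n$-qubit Pauli operators. The unknowns are the couplings $h_a$ and the noise coefficients $\gamma_{bc}$.

Arad et al.~\cite{ACG26} determined the cost of this task, up to logarithmic factors, when every term is local and every qubit meets boundedly many dissipative terms. Their experiments are very simple. Much of their analysis, however, goes into estimating the Pauli transfer matrix (PTM) of $\cL$ and converting it back into $h$ and $\gamma$.

\begin{question}\label{q:upper}
Can the coefficients be read directly from the measurement records, at the same cost?
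\end{question}

Their lower bounds follow a quantum relative entropy through an adaptive protocol. This is done for the number of experiments, then for the total time, and then for the expected total time.

\begin{question}\label{q:lower}
Does one classical argument give all three lower bounds?
\end{question}

The answer to both questions is yes. Sections~\ref{sec:background}--\ref{sec:lower} contain the complete proofs.

\subsection{Results}

\paragraph{Access model and resource measures.}
We use the model of~\cite{ACG26}. An experiment is one use of $e^{t\cL}$, for a duration $t\ge0$ chosen by the learner. We write $\Nexp$ for the number of experiments and $\Ttot$ for the sum of their durations. A general learner may hold ancillas and quantum memory, apply any operations and measurements between experiments, and use earlier outcomes to choose the durations and decide when to stop.

\paragraph{Local Lindbladian learning.}
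Three parameters are known to the learner (Definition~\ref{def:local}). Each term of \eqref{eq:L} involves at most $k$ qubits. The terms that involve any one qubit have total strength at most $\Lambda$, and at most $d$ of them are dissipative. The locations of the terms are unknown, and a qubit may meet any number of Hamiltonian terms.

\begin{problem}[Lindbladian learning]\label{prob}
Given $k,d,\Lambda,\eps,\delta$ and access to $\{e^{t\cL}\}_{t\ge0}$, output estimates that, with probability at least $1-\delta$, are within $\eps$ of all the $h_a$ and $\gamma_{bc}$.
\end{problem}

\begin{theorem}[Upper bound; informal version of Theorem~\ref{thm:upper}]\label{thm:informal}
For $k,d=O(1)$, Problem~\ref{prob} is solved by an algorithm with the following properties.
\begin{enumerate}
\item \emph{(Experiment count)} $\Nexp=\widetilde O\big(\frac{\Lambda^2}{\eps^2}\log\frac n\delta\big)$.
\item \emph{(Total evolution time)} $\Ttot=\widetilde O\big(\frac{\Lambda}{\eps^2}\log\frac n\delta\big)$.
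\item \emph{(Time resolution)} There are $O(\log(\Lambda/\eps))$ different durations, each of size $\widetilde\Theta(1/\Lambda)$.
\item \emph{(Experimental primitives)} The inputs are uniformly random products of Pauli eigenstates, and the qubits are measured in independent uniform Pauli bases. No ancillas or adaptivity are used.
\item \emph{(Classical overhead)} Post-processing takes time $\widetilde O\big(n^k\frac{\Lambda^2}{\eps^2}\log\frac n\delta\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}[General $k$ and $d$]\label{rem:K}
In general, the costs in items 1, 2 and 5 carry a factor $2^{O(k)}K^2$, where
\begin{equation}\label{eq:K}
K:=\min\bigg\{1+(2^{k-1}-1)\,d,\ \ \sum_{j=0}^{k-1}\binom{n-1}{j}\bigg\}.
\end{equation}
If no degree bound is known, one uses the second entry. The formal theorem of~\cite{ACG26} has $\min\{K_{\rm deg},K_{\rm den}\}$ in place of $K$, with $K_{\rm deg}=2\sum_{j<k}(2d)^j$ and $K_{\rm den}\ge\sum_{j<k}3^j\binom{n-1}{j}$. The two entries of \eqref{eq:K} are at most $K_{\rm deg}$ and $K_{\rm den}$, respectively. So Theorem~\ref{thm:upper} implies that theorem for all $k$ and $d$.
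\end{remark}

\begin{theorem}[Lower bounds; informal version of Theorem~\ref{thm:lower}]
Let $k,d\ge1$, $0<\eps\le\Lambda/16$ and $\delta=1/3$. For every general learner solving Problem~\ref{prob}, there is an instance on which $\E[\Nexp]=\Omega(\Lambda^2/\eps^2)$ and $\E[\Ttot]=\Omega(\Lambda/\eps^2)$.
\end{theorem}

\subsection{Related work}

\paragraph{Hamiltonian learning.}
Estimating a generator by fitting a polynomial to short-time data and differentiating at zero is the method of~\cite{FMD24,GCC24,Car24}. We follow it too. With quantum control, low-intersection Hamiltonians can be learned in total time proportional to $1/\eps$~\cite{HTFS23}. The lower bound of~\cite{ACG26} excludes this rate for dissipative coefficients.

\paragraph{Lindbladian learning.}
Two works are closest to~\cite{ACG26} and to this paper. M\"obus, Bergamaschi, Stilck Fran\c ca, and Rouz\'e~\cite{MBFR26} estimate PTM entries by process shadows and robust polynomial interpolation. They convert these entries to local sums of coefficients by the Fierz identity, then threshold the sums and invert. Lewis, Tang, and Wright~\cite{LTW26} run a rounded iteration on local Fourier coefficients of the channel and analyze it by cluster expansions. The main theorems of both papers bound the total error at each site, which is a stronger error measure than ours. Their degree or sparsity parameter enters quadratically, but it also counts Hamiltonian terms.

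Ivashkov et al.~\cite{IRG26} treat sparse nonlocal Lindbladians. Chen and Yu~\cite{CY26} treat arbitrary ones and estimate $\chi$-matrix entries directly, using global Clifford operations at a cost set by the global strength.

\paragraph{Sources of the ingredients.}
The following ideas are not ours.
\begin{itemize}
\item Lemma~\ref{lem:growth} is the support-growth estimate of~\cite{ACG26,MBFR26}. We include its proof.
\item Thresholding before inversion appears in~\cite{LTW26,MBFR26}. The identity in Lemma~\ref{lem:sparse} is a regrouped form of their inversion, which is an inclusion--exclusion formula (see also~\cite{MFR26}).
\item Single-qubit dual functions underlie linear-inversion tomography and classical shadows~\cite{HKP20,SKKG22}. Products of single-qubit estimators are used for Pauli error rates in~\cite{FO21}. Our expansion of such a product is a Hoeffding decomposition~\cite{Hoe48}.
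\item The weights in Lemma~\ref{lem:slope} are classical central-difference weights~\cite{For88}. Perfect squares serve as nodes in a similar way in~\cite{Spa08}.
\item The dephasing family is from~\cite{ACG26}. Classical simulation of a channel is a standard method in metrology~\cite{DKG12}. Bao, Cai, and Shang~\cite{BCS26} simulate this family from a Poisson record to bound the total time of a tester.
\end{itemize}
Our contribution is the shorter route. We obtain the estimator, the inversion and the sparsity together from one product, we differentiate at square times, and we use a timer that charges experiments and time simultaneously.

\subsection{Technical overview}

The algorithm is a single formula. Write $\cL(\rho)=\sum_{b,c}\chi_{bc}P_b\rho P_c$. We estimate
\[
\hat\chi_{bc}=\sum_{U}\ \mathrm{threshold}\bigg(\sum_{j=1}^q\frac{w_j}{t_j}\cdot\big(\text{sample mean of }G^U_{bc}\text{ at time }t_j\big)\bigg),
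\]
where $G^U_{bc}$ is a fixed function of the data on a set $U$ of at most $k$ qubits.

\paragraph{Slopes from square times.}
We need a derivative at $t=0$ from data on one side of zero only. Substituting $t\propto x^2$ moves the point of interest to the middle of the grid $x=-q,\dots,q$. The $2q$-th finite difference then expresses the middle value through the others. The weights are bounded because the middle binomial coefficient is the largest.

\paragraph{Coefficients as sparse sums.}
On one qubit, linear algebra provides a function $g_{\alpha\beta}$ of the record whose mean is the $(\alpha,\beta)$ entry of the $\chi$-matrix. On $n$ qubits, $\prod_i g_{b_ic_i}$ does the same for the $(b,c)$ entry, but its values can be exponentially large. We write each factor $g_{00}$ as $1+(g_{00}-1)$ and multiply out. A factor $g_{00}-1$ responds only to terms that act on its qubit from both the left and the right, and such terms are dissipative. Hence at most $K$ summands have nonzero slope, however dense the Hamiltonian is.

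\paragraph{Lower bounds.}
Dephasing can be simulated by a timer with an exponentially distributed setting, which erases the coherence when it runs out. Learning the rate requires $\Omega(\Lambda^2/\eps^2)$ such settings. An experiment uses up at most one of them, and using one up typically takes time $\Omega(1/\Lambda)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{2.3cm}p{4.2cm}p{3.8cm}p{4.2cm}@{}}
\toprule
Step & \cite{ACG26} & \cite{MBFR26} & This paper\\
\midrule
Estimator & PTM shadows & PTM shadows & dual basis on one qubit\\
Basis change & Walsh--Hadamard transform with Pauli phases & Fierz identity & none\\
De-aliasing & two descending recursions & threshold, invert, bound the map and its inverse & expand a product, threshold, add\\
Derivative & Chebyshev--Lobatto differentiation & robust polynomial interpolation & one binomial identity\\
Lower bounds & quantum relative entropy, three arguments & product inputs and measurements only & one classical simulation\\
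\bottomrule
\end{tabular}
\caption{Steps of the three proofs. All three also use support growth and a concentration bound.}
\end{table}

\subsection{Discussion}

\begin{enumerate}
\item \textbf{The degree.} By the lower bound of~\cite{LTW26}, the factor $d^2$ in the total time cannot be improved in general, apart from logarithms. With no degree bound, our cost grows as $n^{2k-2}$, as in~\cite{ACG26}. Global Clifford operations allow a better dependence~\cite{CY26}.
\item \textbf{Logarithmic factors.} Like~\cite{ACG26}, we lose a power of $\log(\Lambda/\eps)$ in the differentiation step. The iteration of~\cite{LTW26} avoids this loss under its degree assumption. We do not know an equally short proof that avoids it.
\end{enumerate}

\section{Background}\label{sec:background}

\subsection{Notation}

We write $\log$ for the binary logarithm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\infty\to\infty}$ for the norm it induces on linear maps, and $\Phi^\dagger$ for the Hilbert--Schmidt adjoint of a map $\Phi$. Tildes hide polylogarithmic factors. Classical time counts arithmetic operations.

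Let $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(I,X,Y,Z)$. For $a\in\{0,1,2,3\}^n$ put $P_a=\bigotimes_i\sigma_{a_i}$. For two such labels, put
\[
\supp(b,c):=\{i:(b_i,c_i)\ne(0,0)\},\qquad \Phi_{bc}(\rho):=P_b\rho P_c .
\]
Then $\Phi_{bc}=\bigotimes_i\Phi_{b_ic_i}$ and $\Phi_{00}=\id$. The maps $\Phi_{bc}$ are linearly independent, since their matrices are $P_b\otimes P_c^\top$.

\subsection{Markovian open quantum systems}

In \eqref{eq:L}, the $h_a$ are real and the matrix $\gamma$ is positive semidefinite, so $e^{t\cL}$ is a channel for $t\ge0$.

\begin{definition}[Locality, degree and strength]\label{def:local}
The term with coefficient $h_a$ has support $\supp(a,0)$, and the term with coefficient $\gamma_{bc}$ has support $\supp(b,c)$. Let $\cL_S$ be the sum of the terms with support $S$. We call $\cL$ \emph{$k$-local} if every nonzero term has support of size at most $k$. It has \emph{dissipative site degree} at most $d$ and \emph{local dynamical strength} at most $\Lambda$ if, for every qubit $i$,
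\[
\big|\{(b,c):\gamma_{bc}\ne0,\ i\in\supp(b,c)\}\big|\le d,\qquad \sum_{S\ni i}\|\cL_S^\dagger\|_{\infty\to\infty}\le\Lambda .
\]
\end{definition}

The operators $H=\sum h_aP_a$ and $D=\frac12\sum\gamma_{bc}P_cP_b$ are Hermitian, so their Pauli coefficients are real. Moreover $\cL(\rho)=(-\iu H-D)\rho+\rho(\iu H-D)+\sum\gamma_{bc}P_b\rho P_c$. Therefore
\begin{equation}\label{eq:chi}
\cL=\sum_{b,c}\chi_{bc}\Phi_{bc},\qquad\text{with}\quad h_a=-\operatorname{Im}\chi_{a0},\quad \gamma_{bc}=\chi_{bc}\quad(a,b,c\ne0).
\end{equation}

\subsection{Measurement records}

Let $\mathsf E$ be the set of the six eigenprojectors of $X,Y,Z$. They span the $2\times2$ matrices and sum to $3I$. A \emph{random Pauli experiment} prepares $\psi=\bigotimes_i\psi_i$ with independent uniform $\psi_i\in\mathsf E$, applies a channel, and measures each qubit in an independent uniform Pauli basis. Let $\phi=\bigotimes_i\phi_i$, with $\phi_i\in\mathsf E$, be the observed projector. The \emph{record} is $(\psi,\phi)$.

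For a complex function $G$ of the record and any linear map $\Phi$, define
\begin{equation}\label{eq:pair}
\pair G\Phi:=18^{-n}\sum_{\psi,\phi}G(\psi,\phi)\,\tr\big(\phi\,\Phi(\psi)\big).
\end{equation}
If $\Phi$ is a channel, this is the expectation of $G$, because each input has probability $6^{-n}$ and each basis has probability $3^{-n}$. The pairing is bilinear, and it factors over qubits:
\begin{equation}\label{eq:factor}
\Big\langle\prod_i g_i(\psi_i,\phi_i),\ \Phi_{bc}\Big\rangle=\prod_i\pair{g_i}{\Phi_{b_ic_i}}.
\end{equation}
On one qubit, the constant function satisfies
\begin{equation}\label{eq:one}
\pair1{\Phi_{\alpha\beta}}=\tfrac9{18}\tr(\sigma_\alpha\sigma_\beta)=\mathbf 1[\alpha=\beta].
\end{equation}

\subsection{Probabilistic inequalities}

\begin{fact}[Hoeffding~\cite{Hoe63}, applied to real and imaginary parts]\label{fact:hoeffding}
The average of $N$ independent complex random variables of modulus at most $M$ differs from its mean by more than $sM$ with probability at most $4e^{-Ns^2/4}$.
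\end{fact}

\begin{fact}[Pinsker's inequality for product measures {\cite[Section 2.4]{Tsy09}}]\label{fact:pinsker}
Let $p_0,p_1$ be probability densities with $\int p_0\ln(p_0/p_1)\le\kappa$. The laws of $m$ independent samples from $p_0$ and from $p_1$ are at total variation distance at most $\sqrt{m\kappa/2}$.
\end{fact}

\section{Learning algorithm and analysis}\label{sec:upper}

In this section, $\cL$ satisfies Definition~\ref{def:local} and $\lambda:=k\Lambda$.

\subsection{Differentiation at square times}

The mean of a function $G$ at time $t$ is $\pair G{e^{t\cL}}=\sum_{r\ge0}\pair G{\cL^r}\,t^r/r!$. We first bound the coefficients of this series.

\begin{lemma}[Support growth]\label{lem:growth}
If $|G|\le M$ and $G$ depends on the records of at most $k$ qubits, then $|\pair G{\cL^r}|\le M\,r!\,\lambda^r$ for all $r\ge0$.
\end{lemma}

\begin{proof}
Let $O_\psi=3^{-n}\sum_\phi\overline{G(\psi,\phi)}\,\phi$. This is an average, over the $3^n$ bases, of operators that are diagonal in that basis, have norm at most $M$, and act only on the qubits on which $G$ depends. By \eqref{eq:pair}, $|\pair G{\cL^r}|\le\max_\psi\|(\cL^\dagger)^r(O_\psi)\|$.

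Suppose an operator $O$ acts only on a set $V$. If $S\cap V=\varnothing$, then $O$ commutes with the Paulis in $\cL_S$, so $\cL_S^\dagger(O)=0$. Hence $\cL^\dagger(O)$ is a sum of operators on at most $|V|+k$ qubits each, whose norms add up to at most $|V|\Lambda\|O\|$. By induction, $(\cL^\dagger)^r(O_\psi)$ is a sum of operators on at most $(r+1)k$ qubits each, whose norms add up to at most $M\,r!\,(k\Lambda)^r$.
\end{proof}

For an integer $q\ge1$, define the times and weights
\begin{equation}\label{eq:nodes}
t_j:=\frac{j^2}{4\lambda q^2},\qquad w_j:=2(-1)^{j+1}\binom{2q}{q+j}\Big/\binom{2q}{q},\qquad j=1,\dots,q .
\end{equation}
Note that $\lambda t_j\le1/4$ and $|w_j|\le2$.

\begin{lemma}[Slope estimation]\label{lem:slope}
Let $f(t)=\sum_{r\ge1}f_rt^r$ with $|f_r|\le M\lambda^r$. If $|y_j-f(t_j)|\le M2^{-q}/q^2$ for $j=1,\dots,q$, then
\[
\bigg|\sum_{j=1}^q w_j\frac{y_j}{t_j}-f_1\bigg|\le16M\lambda\,2^{-q}.
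\]
\end{lemma}

\begin{proof}
Let $p(t)=\sum_{r=1}^qf_rt^{r-1}$. The polynomial $x\mapsto p(t_1x^2)$ has degree less than $2q$, so its $2q$-th finite difference vanishes:
\[
\sum_{j=-q}^{q}(-1)^j\binom{2q}{q+j}p(t_1j^2)=0 .
\]
Solving for the middle term gives $f_1=p(0)=\sum_{j=1}^qw_jp(t_j)$. Summing a geometric tail gives $|f(t_j)/t_j-p(t_j)|\le\frac43M\lambda4^{-q}$. Since $2q\le 2^q$, the error is at most
\[
2\sum_{j=1}^q\Big(\frac{4M\lambda2^{-q}}{j^2}+\frac43M\lambda4^{-q}\Big)\le\Big(\frac{8\pi^2}6+\frac43\Big)M\lambda2^{-q}\le16M\lambda2^{-q}.\qedhere
\]
\end{proof}

\subsection{Coefficients as sparse sums of slopes}

\begin{lemma}[Dual functions]\label{lem:dual}
There are functions $g_{\alpha\beta}\colon\mathsf E^2\to\mathbb C$, for $\alpha,\beta\in\{0,1,2,3\}$, such that
$\pair{g_{\alpha\beta}}{\Phi_{\alpha'\beta'}}=\mathbf 1[(\alpha,\beta)=(\alpha',\beta')]$.
\end{lemma}

\begin{proof}
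Since $\mathsf E$ spans the $2\times2$ matrices, a one-qubit map $\Phi$ is determined by the vector $(\tr(\phi\,\Phi(\psi)))_{\psi,\phi}\in\mathbb C^{36}$. The vectors of the sixteen maps $\Phi_{\alpha\beta}$ are therefore linearly independent, so they have a dual family.
\end{proof}

Fix such functions, and let $C\ge1$ bound all the $|g_{\alpha\beta}|$ as well as $|g_{00}-1|$. This is an absolute constant. Remark~\ref{rem:explicit} gives a choice with $C=3$. By \eqref{eq:one},
\begin{equation}\label{eq:key}
\pair{g_{00}-1}{\Phi_{\alpha\beta}}=0\qquad\text{unless }\alpha=\beta\ne0 .
\end{equation}
For a pair $(b,c)$ with support $S\neq\varnothing$ and a set $U\supseteq S$, define
\[
G^U_{bc}(\psi,\phi):=\prod_{i\in S}g_{b_ic_i}(\psi_i,\phi_i)\prod_{i\in U\setminus S}\big(g_{00}(\psi_i,\phi_i)-1\big),\qquad \mu^U_{bc}:=\pair{G^U_{bc}}{\cL}.
\]
We have $\pair{G^U_{bc}}{\id}=0$, because any $i\in S$ contributes a zero factor in \eqref{eq:factor}. So the mean of $G^U_{bc}$ at time $t$ starts at zero, with slope $\mu^U_{bc}$.

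\begin{lemma}[Sparse expansion]\label{lem:sparse}
Let $S=\supp(b,c)$ with $1\le|S|\le k$. Then
\[
\chi_{bc}=\sum_{U\supseteq S,\ |U|\le k}\mu^U_{bc},
\]
and at most $K$ of the summands are nonzero, where $K$ is given by \eqref{eq:K}.
\end{lemma}

\begin{proof}
Write $g_{00}=1+(g_{00}-1)$ at every qubit outside $S$ and multiply out:
\[
\prod_{i=1}^ng_{b_ic_i}(\psi_i,\phi_i)=\sum_{U\supseteq S}G^U_{bc}(\psi,\phi).
\]
Pair both sides with $\cL$. By \eqref{eq:chi}, \eqref{eq:factor} and Lemma~\ref{lem:dual}, this gives $\chi_{bc}=\sum_{U\supseteq S}\mu^U_{bc}$.

Suppose $U\supsetneq S$ and $\mu^U_{bc}\ne0$. Then $\pair{G^U_{bc}}{\Phi_{b'c'}}\ne0$ for some pair with $\chi_{b'c'}\ne0$, so all the factors in \eqref{eq:factor} are nonzero. For $i\in S$, this forces $(b'_i,c'_i)=(b_i,c_i)\ne(0,0)$. For $i\in U\setminus S$, it forces $b'_i=c'_i\ne0$ by \eqref{eq:key}. Thus $U\subseteq\supp(b',c')$. As $U\setminus S$ is nonempty, both $b'$ and $c'$ are nonzero, and so $\gamma_{b'c'}=\chi_{b'c'}\ne0$.

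Hence $U$ lies inside the support of a nonzero dissipative term, and in particular $|U|\le k$. At most $d$ such terms have support containing $S$, and each admits at most $2^{k-1}-1$ sets $U\supsetneq S$. Adding $U=S$ gives the first entry of \eqref{eq:K}. The second entry bounds the number of all sets $U\supseteq S$ with $|U|\le k$.
\end{proof}

\subsection{The algorithm and its complexity}

Call $(b,c,U)$ a \emph{local triple} if $\varnothing\ne\supp(b,c)\subseteq U$ and $|U|\le k$. There are at most $J:=(16n)^k$ local triples.

\begin{algo}[Learning a local Lindbladian]\label{alg}
Set $M=C^k$, $\eta=\eps/(2K)$ and $R=16M\lambda/\eta$. If $R\le32$, report that all estimates are zero. Otherwise, set
\[
q=\lceil\log R\rceil,\qquad N=\big\lceil4^{q+1}q^4\ln(4qJ/\delta)\big\rceil
\]
and proceed as follows.
\begin{enumerate}
\item Run $N$ random Pauli experiments at each of the times $t_1,\dots,t_q$ in \eqref{eq:nodes}.
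\item For each local triple, let $y_j$ be the sample mean of $G^U_{bc}$ at time $t_j$, and put $\hat\mu^U_{bc}=\sum_jw_jy_j/t_j$.
\item Let $\hat\chi_{bc}$ be the sum of those $\hat\mu^U_{bc}$ whose modulus exceeds $\eta$.
\item Output $\hat h_a=-\operatorname{Im}\hat\chi_{a0}$ and $\hat\gamma_{bc}=\hat\chi_{bc}$ for all terms on at most $k$ qubits.
\end{enumerate}
\end{algo}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cL$ be a $k$-local Lindbladian on $n$ qubits with dissipative site degree at most $d$ and local dynamical strength at most $\Lambda$. Let $\eps>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} estimates every $h_a$ and $\gamma_{bc}$ to within $\eps$. It performs either no experiments or
\[
\Nexp\le2^{O(k)}K^2\,\frac{\Lambda^2}{\eps^2}\,q^5\Big(k\log(2n)+\log\frac q\delta\Big),\qquad q=\log\frac{K\Lambda}{\eps}+O(k),
\]
non-adaptive random Pauli experiments. These use $q$ different durations, all in $\big[\frac1{4k\Lambda q^2},\frac1{4k\Lambda}\big]$, so $\Ttot\le\Nexp/(4k\Lambda)$. The classical processing time is $O\big(k(16n)^k\Nexp\big)$.
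\end{theorem}

\begin{proof}
For a local triple, $G^U_{bc}$ depends on at most $k$ qubits and $|G^U_{bc}|\le M$. Lemma~\ref{lem:growth} shows that $f(t)=\pair{G^U_{bc}}{e^{t\cL}}$ is a series of the kind required in Lemma~\ref{lem:slope}, with $f_1=\mu^U_{bc}$. In particular $|\mu^U_{bc}|\le M\lambda$, so Lemma~\ref{lem:sparse} gives $|\chi_{bc}|\le KM\lambda=R\eps/32$. By \eqref{eq:chi}, this settles the case $R\le32$.

Now let $R>32$. Apply Fact~\ref{fact:hoeffding} with $s=2^{-q}/q^2$, and take a union bound over the at most $qJ$ sample means. With probability at least $1-\delta$, each is within $M2^{-q}/q^2$ of its expectation. On this event, Lemma~\ref{lem:slope} gives
\[
|\hat\mu^U_{bc}-\mu^U_{bc}|\le16M\lambda2^{-q}\le\eta\qquad\text{for every local triple.}
\]
If $\mu^U_{bc}=0$, its estimate is discarded in step 3 and causes no error. Any other summand causes an error of at most $\eta$ if it is kept, and at most $2\eta$ if it is discarded. By Lemma~\ref{lem:sparse}, $|\hat\chi_{bc}-\chi_{bc}|\le2K\eta=\eps$, and \eqref{eq:chi} transfers this bound to the outputs.

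Finally, $\Nexp=qN$ and $2^q<2R=64\,C^kkK\Lambda/\eps$, which gives the experiment count. The range of durations is read from \eqref{eq:nodes}. The classical work is dominated by evaluating at most $J$ products of at most $k$ factors on each record.
\end{proof}

Taking $k,d=O(1)$ gives $K=O(1)$ and proves Theorem~\ref{thm:informal}.

\begin{remark}[Explicit dual functions]\label{rem:explicit}
The proof does not need a formula for $g_{\alpha\beta}$, but the usual classical-shadow snapshots $\hat\psi=3\psi-I$ provide one:
\[
g_{\alpha\beta}(\psi,\phi)=\tfrac12\tr\big(\hat\phi\,\sigma_\beta\,\hat\psi\,\sigma_\alpha\big).
\]
Indeed, every $2\times2$ matrix $A$ satisfies $\sum_{\phi\in\mathsf E}\tr(A\phi)\hat\phi=3A$ and $\sum_{\psi\in\mathsf E}\psi A\hat\psi=3\tr(A)I$. Using these in turn gives $\pair{g_{\alpha\beta}}{\Phi_{\alpha'\beta'}}=\frac14\tr(\sigma_\alpha\sigma_{\alpha'})\tr(\sigma_\beta\sigma_{\beta'})$. Cauchy--Schwarz gives $|g_{\alpha\beta}|\le5/2$, and $g_{00}$ takes the values $-2,\frac14,\frac52$. So $C=3$ is admissible.
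\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Hard instances and their simulation}

Let $\cD(\rho)=\frac12(\rho+Z_1\rho Z_1)$ be complete dephasing of the first qubit. For $r>0$, put
\[
\cL_r(\rho):=r(\cD-\id)(\rho)=\frac r2\,(Z_1\rho Z_1-\rho).
\]
This Lindbladian is $1$-local, has dissipative site degree $1$ and strength at most $r$, and has a single coefficient, $r/2$. Since $\cD^2=\cD$,
\begin{equation}\label{eq:mix}
e^{t\cL_r}=e^{-rt}\,\id+(1-e^{-rt})\,\cD .
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent exponential random variables of rate $r$. We answer the learner's requests using a timer, initially set to $\xi_1$. Suppose the learner requests duration $t$.
\begin{itemize}
\item If the timer reads more than $t$, we subtract $t$ from it and apply $\id$.
\item Otherwise the timer \emph{expires}. We apply $\cD$ and reset the timer to the next unused $\xi_j$. The rest of the requested duration is ignored.
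\end{itemize}

\begin{lemma}[Timer simulation]\label{lem:timer}
For every general learner, the outcomes, requested durations and output have the same joint law in this simulation as with access to $\{e^{t\cL_r}\}_{t\ge0}$.
\end{lemma}

\begin{proof}
Let the history consist of the learner's classical data and the list of maps applied so far. We claim that, given the history, the timer reading and the unused $\xi_j$ are independent exponentials of rate $r$.

This holds at the start. The history determines the learner's quantum state, so a further measurement outcome carries no more information about the $\xi_j$ and preserves the claim. A request of duration $t$ also preserves it. Either the timer is reset to a fresh variable, or its reading exceeded $t$ and the excess is again exponential by memorylessness.

So, whatever the history, a request is answered by $\id$ with probability $e^{-rt}$ and by $\cD$ otherwise. By \eqref{eq:mix}, this implements $e^{t\cL_r}$, also in the presence of ancillas.
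\end{proof}

\subsection{Experiment count and total evolution time}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\eps\le\Lambda/16$, $r_0=\Lambda-5\eps$, $r_1=\Lambda$, and $m=\lfloor(\Lambda/(16\eps))^2\rfloor$. Suppose a general learner estimates the coefficient to within $\eps$, with probability at least $2/3$, on each of $\cL_{r_0}$ and $\cL_{r_1}$. Then, on $\cL_{r_0}$,
\[
\E[\Nexp]\ge\frac m{12}=\Omega\Big(\frac{\Lambda^2}{\eps^2}\Big),\qquad \E[\Ttot]\ge\frac m{576\,\Lambda}=\Omega\Big(\frac{\Lambda}{\eps^2}\Big).
\]
In particular, these bounds hold for the worst-case experiment count and total evolution time.
\end{theorem}

\begin{proof}
Run the learner in the simulation of Lemma~\ref{lem:timer}, and write $\Pr_i$ for probabilities at rate $r_i$. Put $x=r_1/r_0-1\le8\eps/\Lambda$. The relative entropy of the exponential law of rate $r_0$ with respect to that of rate $r_1$ is $x-\ln(1+x)\le x^2/2$. By Fact~\ref{fact:pinsker}, the two laws of $(\xi_1,\dots,\xi_m)$ are at total variation distance at most $x\sqrt m/2\le1/4$.

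Let $A$ be the event that the timer expires at least $m$ times. Let $B$ be the event that the learner stops before the $m$-th expiry, with an estimate within $\eps$ of $r_0/2$. The conditional probability of $B$ given all the $\xi_j$ is a function of $\xi_1,\dots,\xi_m$ alone, and it is the same function for both rates. The two coefficients differ by more than $2\eps$, so $\Pr_1[B]\le1/3$. Hence
\[
\tfrac23-\Pr\nolimits_0[A]\ \le\ \Pr\nolimits_0[B]\ \le\ \Pr\nolimits_1[B]+\tfrac14\ \le\ \tfrac7{12},
\]
which gives $\Pr_0[A]\ge1/12$.

An experiment causes at most one expiry, and the $j$-th setting expires only once the durations requested against it add up to at least $\xi_j$. Therefore, on $A$,
\[
\Nexp\ge m\qquad\text{and}\qquad\Ttot\ge\xi_1+\dots+\xi_m .
\]
The first bound follows. For the second, note that $\Pr_0[\xi_j<1/(24\Lambda)]\le1/24$. So for each $j$, with probability at least $1/24$, the event $A$ occurs and $\xi_j\ge1/(24\Lambda)$. Thus $\E[\xi_j\mathbf 1_A]\ge1/(576\Lambda)$, and summing over $j\le m$ completes the proof.
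\end{proof}

\end{document}
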